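\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hSig}{\widehat{\Sigma}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sE}{\mathsf{E}}
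\newcommand{\sY}{\mathsf{Y}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\erase}{\mathsf{erase}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{A Computationally Optimal Discrepancy Principle\\ for Every Spectrum and Every Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many passes over the data are needed to match the best bias--variance trade-off along the path of kernel gradient descent. The answer is an explicit function of the bias, gradient and variance curves of the problem. It holds, up to logarithmic factors, for every spectrum, every target, every prior bound on the norm of the target, and every number of vectors processed per pass. The upper bound is attained by a multi-scale discrepancy principle that looks ahead only until either the centred training loss or the centred gradient norm certifies a small bias. The lower bound shows that these two certificates are the only ones. For every problem, any randomized first-order procedure that satisfies an oracle inequality needs as many passes on a problem with the same curves, whatever statistics or validation splits it uses. In particular, without a norm bound the $\sqrt n$ barrier known for the truncated SVD holds for all first-order methods. With a norm bound it can be broken, but for smooth targets and polynomial eigenvalue decay it remains polynomially more expensive to recognize a good iterate than to compute one.
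\end{abstract}

\section{Introduction}

Early stopping promises an estimator as accurate as the best iterate of a training algorithm, and it promises to save the computation that would follow that iterate. The first promise is well understood. The second is more delicate, because a rule that halts must be sure that nothing worth learning lies further along the path. This paper determines how much computation that assurance requires.

\paragraph{Validation and balancing.}
Hold-out selection \citep{CY10} and Lepskii's principle \citep{BMM19} adapt to the unknown smoothness of the target by comparing estimators over a prescribed range of regularization levels. \citet{WCW26} give a recent rule of this kind for random features. These guarantees concern the accuracy of the selected estimator and do not say how much of the path has to be computed. The rule of \citet{RWY14} ignores the responses and is tuned to the least smooth function in a ball of the reproducing kernel Hilbert space.

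\paragraph{Discrepancy principles.}
The classical discrepancy principle \citep{Mor66} halts when the training loss reaches the noise level. Its oracle inequalities carry a remainder of order $n^{-1/2}$ \citep{BHR18b,CW21,HR24}, which dominates for smooth targets. Smoothing the residual reduces the remainder \citep{BM12,Sta20,CW21}, but the right amount of smoothing depends on the target. \citet{NM26} obtain adaptivity over all well-specified smoothness levels by checking the smoothed residual at all scales up to $n$, which they evaluate through a singular value decomposition. Their rule is our starting point. It raises the question of how many of these scales a stopping rule really has to inspect.

\paragraph{Lower bounds for early stopping.}
The closest earlier result is due to \citet{BHR18a}. They consider the truncated SVD and stopping times that see the leading coefficients and the residual norm, and they show that oracle adaptation fails when the oracle uses $o(\sqrt n)$ components. \citet{Sta20} extends this to a smoothed residual. Both results fix the algorithm and the available statistics in advance. They do not cover gradient methods, whose iterates mix all eigendirections, or rules that use validation losses or auxiliary runs.

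\paragraph{Matrix--vector complexity.}
Lower bounds for solving linear systems by matrix--vector products are known for deterministic algorithms \citep{Nem92} and for randomized ones \citep{BHSW20,CDLLN24,DEM26}. There the accuracy is prescribed and can be verified from the residual, so there is no stopping problem. In addition, the moment-matching arguments of the last two papers use eigenvalue multiplicities that are a large power of the number of queries. In regression such multiplicities would change the effective dimension, and with it the statistical problem.

\paragraph{Our approach.}
We count passes over the data and allow arbitrary computation between them. Our contributions are the following.
\begin{itemize}
\item We give a stopping rule that satisfies an oracle inequality without the remainder $n^{-1/2}$ and needs no decomposition of the Gram matrix. We bound its number of passes on every problem (Theorem~\ref{thm:upper}).
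\item We prove a matching lower bound, locally at every problem, for all randomized first-order procedures (Theorem~\ref{thm:lower}). Neither theorem assumes any smoothness or eigenvalue decay.
\item We derive the exact exponents under polynomial decay (Corollary~\ref{cor:poly}) and the corresponding guarantee in random design (Theorem~\ref{thm:random}).
\end{itemize}
The main new tool is an exact likelihood formula for adaptive queries to a random unitary matrix with a planted eigenvalue. It shows that a block of eigenvalues, only polylogarithmically more numerous than the queries, hides everything about the bottom of the spectrum except a few moments.

\paragraph{Outline.}
Section~\ref{sec:framework} introduces the model and the stopping rule. Section~\ref{sec:main} states the two main theorems, and Section~\ref{sec:appl} contains the applications. The proofs are in Appendix~\ref{app:A}, with technical results in Appendix~\ref{app:B}.

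\medskip
\noindent\textbf{Notation.}
We write $\ell:=\log n$ and $\langle v,w\rangle_n:=v^\top w/n$ for $v,w\in\bbR^n$, with norm $\|\cdot\|_n$. The symbol $\|\cdot\|$ denotes Euclidean, Hilbert space and operator norms, and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Constants $c,C>0$ may change from line to line. Powers of $\ell$ have not been optimized.

\section{Mathematical Framework}\label{sec:framework}

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$ and write $Y=(y_1,\dots,y_n)$. Until Section~\ref{sec:random} the design is fixed. As in \citet{NM26}, the noise level is known, and we normalize it to one.

\begin{assumption}[Noise]\label{ass:noise}
The $\epsilon_i$ are independent and centred, have variance one, and satisfy $(\bbE|\epsilon_i|^k)^{1/k}\le\kappa\sqrt k$ for all $k\ge1$.
\end{assumption}

\subsection{Kernel Methods and Passes: General Setup}

Let $\cH$ be a separable Hilbert space of dimension at least $n$, and let $\Phi$ be a feature map into $\cH$. An element $f\in\cH$ acts as the function $f(x)=\langle f,\Phi(x)\rangle$. The sampling operator, its adjoint and the normalized Gram matrix are
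\[
\hS f=(f(x_i))_{i\le n},\qquad \hS^*v=\frac1n\sum_{i=1}^n v_i\Phi(x_i),\qquad K=\hS\hS^*.
\]
We put $\hSig=\hS^*\hS$ and $g=\hS g^*$, and we denote the eigenvalues of $K$ by $\mu_1\ge\dots\ge\mu_n$.

Fix $a\ge1$ and a known radius $1\le R\le n^a$. A \emph{problem} is a pair $\cP=(\hS,g^*)$ with $\|K\|\le1$ and $\|g^*\|\le R$. A large $R$ expresses that little is known about the target.

\medskip
\noindent\textbf{Curves of a problem.}
Gradient flow on the squared loss has fitted values $(I-e^{-tK})Y$ at time $t$. With $\hN(t)=\tr\bigl(K(K+t^{-1}I)^{-1}\bigr)$ and $D(t)=\|K^{1/2}e^{-tK}g\|_n^2$, we define the \emph{variance}, \emph{bias} and \emph{gradient} curves
\begin{equation}\label{eq:curves}
W(t):=\hN(t)+\ell^2,\qquad B(t):=\|e^{-tK}g\|_n^2+\frac1n,\qquad G(t):=D(t)+\frac{\sqrt{W(t)}}{nt}.
\end{equation}
Here $W$ is nondecreasing, while $W(t)/t$, $B$ and $G$ are nonincreasing. In particular,
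\begin{equation}\label{eq:Wconc}
W(t)\ge W(u)\min\{1,t/u\}\qquad\text{for all }t,u>0 .
\end{equation}
Our benchmark is the best trade-off on the whole path, with the variance measured by the effective dimension as in \citet{CW21}:
\[
\cR^*(\cP):=\inf_{t\ge1}\Bigl\{B(t)+\frac{W(t)}n\Bigr\}.
\]

\begin{definition}[First-order procedure]
Fix a block size $p\ge1$. A procedure observes $Y$ and accesses the design only through \emph{passes}. In one pass it either submits at most $p$ elements $f\in\cH$ and receives the vectors $\hS f$, or submits at most $p$ vectors $v\in\bbR^n$ and receives the elements $\hS^*v$. Its queries, its decision to halt and its output $\hat f\in\cH$ are arbitrary measurable functions of what it has seen and of a random seed.
\end{definition}

The gradient of any empirical loss on any subsample takes two passes with $p=1$, and so does a product with $K$. The definition thus covers gradient descent, momentum methods, conjugate gradients and randomized eigensolvers, combined with any discrepancy, balancing or cross-validation rule.

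\subsection{Stopping Time Motivation}\label{sec:motivation}

We use iterated Tikhonov regularization of order $\nu=\lceil\ell^2\rceil$, which mimics gradient flow and can be evaluated quickly:
\[
r_t(x):=(1+tx/\nu)^{-\nu},\qquad \phi_t(x):=\frac{1-r_t(x)}x=\frac t\nu\sum_{j=1}^\nu(1+tx/\nu)^{-j},\qquad f_t:=\hS^*\phi_t(K)Y .
\]
We abbreviate $r_t=r_t(K)$, so that $r_tY$ is the residual of $f_t$.

\medskip
\noindent\textbf{Multi-scale discrepancy principle.}
Let $L_T=(I-r_T)^{1/2}$. The rule of \citet{NM26} selects the first $t$ for which $\|L_Tr_tY\|_n^2$ is at most of order $\hN(T)/n$ for all $T$ on a geometric grid between $t$ and $n$. We will see that it suffices to check the scales up to any \emph{horizon} $\tau$ at which the squared bias is at most of order $W(\tau)/n$. The computational task is to recognize such a horizon. There are two ways to do so.

\medskip
\noindent\textbf{The residual certificate.}
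The training loss $\|r_tY\|_n^2$, centred by its value on pure noise, estimates the squared bias $\|r_tg\|_n^2$ with an error of order $n^{-1/2}$. This is useful only once $W(t)$ exceeds $\sqrt n$.

\medskip
\noindent\textbf{The gradient certificate.}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\|r_tg\|_n^2=\langle r_t(\hSig)g^*,\hS^*r_tg\rangle\le R\,\|\hS^*r_tg\| .
\end{equation}
The squared gradient norm $\|\hS^*r_tY\|^2$ is one of the smoothed residuals studied by \citet{BM12} and \citet{Sta20}. After centring, it estimates $\|\hS^*r_tg\|^2$ with the much smaller error $\sqrt{W(t)}/(nt)$. Following \citet{Gir89}, we obtain both centring terms and the effective dimension by running the method on one synthetic noise vector.

\begin{algorithm}[H]
\caption{Multi-scale discrepancy principle with a certified horizon}\label{alg}
\textbf{Input:} $Y$, $R$, the grid $\cT:=\{1,2,4,\dots\}\cap[1,n^2R^2]$, and an independent $\xi\sim N(0,I_n)$.

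\smallskip
\textbf{For} $t\in\cT$ in increasing order \textbf{do:}
\begin{align*}
&\textbf{Set } V_t:=\xi^\top(I-r_t)\xi+\ell^2,\\
&\textbf{Set } \widehat B_t:=\|r_tY\|_n^2-\|r_t\xi\|_n^2+\frac{\ell}{\sqrt n},\qquad
\widehat G_t:=\|\hS^*r_tY\|^2-\|\hS^*r_t\xi\|^2+\frac{\ell\sqrt{V_t}}{nt},\\
&\textbf{Break if } \widehat B_t\le V_t/n\ \text{ or }\ R^2\widehat G_t\le (V_t/n)^2 .
\end{align*}
\textbf{End.} Let $\tau$ be the last $t$ visited. \textbf{Return} $f_{\hat t}$, where
\[
\hat t:=\min\Bigl\{t\in\cT\cap[1,\tau]\ \Big|\ \|L_Tr_tY\|_n^2\le\frac{40V_T}n\quad\forall\,T\in\cT\cap[t,\tau]\Bigr\}\wedge\tau .
\]
\end{algorithm}

\noindent\textbf{Computing the iterates.}
All quantities in Algorithm~\ref{alg} are obtained from linear systems $(I+\frac t\nu K)w=v$. We solve them with the Nystr\"om preconditioner of \citet{FTU23}. For $k=1,2,4,\dots$, draw a Gaussian matrix $\Omega$ with $\min\{kp,n\}$ columns and form $\widetilde K=K\Omega(\Omega^\top K\Omega)^+\Omega^\top K$. Then run $k$ conjugate gradient steps with preconditioner $I+\frac t\nu\widetilde K$. Each attempt takes $O(k)$ passes, and we accept the first whose relative residual is at most $e^{-\ell^2}$. Arithmetic is assumed to be exact.

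\section{Main Results}\label{sec:main}

For a slack parameter $A>0$, let $T_A$ be the first time at which one of the two certificates is available:
\begin{equation}\label{eq:TA}
T_A(\cP):=\inf\Bigl\{t\ge1\ \Big|\ \min\bigl\{B(t)+n^{-1/2},\ R\sqrt{G(t)}\bigr\}\le A\,\frac{W(t)}n\Bigr\}.
\end{equation}
The corresponding number of passes is
\begin{equation}\label{eq:QA}
\cQ_A(\cP):=1+\min\Bigl\{\sqrt{T_A},\ \inf_{u\ge1}\Bigl(\frac{W(u)}p+\sqrt{\frac{T_A}u}\Bigr)\Bigr\}.
\end{equation}
The term $W(u)/p$ pays for removing the eigenvalues above $1/u$, and $\sqrt{T_A/u}$ pays for an accelerated method on the rest. The proofs of the following results are given in Appendix~\ref{app:A}.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{ass:noise} holds and $n\ge n_0(a,\kappa)$. For every problem $\cP$ and every $p$, with probability at least $1-1/n$, Algorithm~\ref{alg} makes at most $\ell^{7}\,\cQ_{\ell^{-2}}(\cP)$ passes and
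\[
\|\hS f_{\hat t}-g\|_n^2\le C\,\cR^*(\cP),\qquad \|f_{\hat t}\|\le C(1+\|g^*\|),
\]
where $C$ is an absolute constant.
\end{theorem}

The lower bound applies to procedures with a weaker guarantee.

\begin{definition}[Reliable procedures and twins]\label{def:twin}
A procedure is \emph{reliable} if on every problem $\cP$ with Gaussian noise, with probability at least $9/10$, it halts and $\|\hS\hat f-g\|_n^2\le\ell\cdot\cR^*(\cP)$. A problem $\cP'$ with curves $W',B',G'$ is a \emph{$C_0$-twin} of $\cP$ if
\[
C_0^{-1}F(2t)\le F'(t)\le C_0F(t)\qquad\text{for all }t\ge1\text{ and }F\in\{W,B,G\}.
\]
\end{definition}

Twins have the same oracle risk up to a constant factor. They also have the same $\cQ_A$, up to a constant factor and a change of $A$ by a constant factor.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for $n\ge n_0(a)$ and every $p$. For every reliable procedure and every problem $\cP$ with $\|g\|_n\le1$, there is a $C_0$-twin of $\cP$ on which, under Gaussian noise, the procedure makes at least
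\[
\bigl\lfloor\ell^{-40}\,\cQ_{\ell^{40}}(\cP)\bigr\rfloor
\]
passes with probability at least $1/2$.
\end{theorem}

\paragraph{Discussion.}
The two theorems match up to powers of $\log n$, both in the number of passes and in the slack $A$. The curves therefore determine the cost of stopping, and no statistic allows a procedure to halt substantially earlier than the training loss and the gradient norm do. The procedure in Theorem~\ref{thm:lower} may be designed with full knowledge of $\cP$. It only has to remain correct on other problems.

Passing to a twin cannot be avoided in a bound that depends on the curves alone. If $K$ has two distinct eigenvalues, for instance, plain conjugate gradients solves every system in Algorithm~\ref{alg} in two steps, however large $\cQ_A$ is. Changing the slack $A$ by a power of $\ell$ has a large effect only if the curves stay nearly flat, close to the threshold in \eqref{eq:TA}, over many scales. This does not happen in the examples below.

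\section{Applications}\label{sec:appl}

\subsection{Polynomial Decay and the $\sqrt n$ Barrier}

We write $\approx$ for equality up to powers of $\ell$ that depend on $r$ and $b$.

\begin{corollary}\label{cor:poly}
Let $b\in(0,1)$ and $r\ge1/2$. Suppose that $\mu_i=i^{-1/b}$ and that the component of $g$ along the $i$-th eigenvector has squared $\|\cdot\|_n$-norm $\mu_i^{2r}/(2i\ell)$. Then for $A\in\{\ell^{-2},\ell^{40}\}$,
\begin{equation}\label{eq:poly}
\cQ_A\approx1+\Bigl(\frac{T^b}p\Bigr)^{\frac1{1+2b}},\qquad
T:=\min\Bigl\{n^{\frac1{2b}},\ \max\bigl\{(nR)^{\frac2{2r+1+2b}},\ (nR^2)^{\frac2{2+3b}}\bigr\}\Bigr\}.
\end{equation}
\end{corollary}

\paragraph{Discussion.}
The oracle time here is $t^*\approx n^{1/(2r+b)}$. If it were known, the solver of Section~\ref{sec:motivation} would compute $f_{t^*}$ with the number of passes in \eqref{eq:poly} for $T=t^*$.

If $R$ is large, then $T=n^{1/(2b)}$ for every $r$. Any reliable procedure must then pay for reaching effective dimension $\sqrt n$. This extends the barrier of \citet{BHR18a} from the truncated SVD to all first-order methods.

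If $R=1$, the barrier is broken, but $T$ is polynomially larger than $t^*$ for every $r>1/2$, and it stops decreasing at $r=(1+b)/2$. Take $b=1/2$, $r=1$ and $p=1$. The oracle iterate can be computed in about $n^{1/10}$ passes. Reliable stopping takes about $n^{1/7}$ passes with the norm bound and $n^{1/4}$ without it. For $p=1$ and large $r$, the cost of stopping even exceeds the $t^*$ steps that plain gradient descent needs to reach its best iterate. Hence no reliable rule always halts gradient descent within a polylogarithmic factor of its oracle time.

By contrast, if the eigenvalues decay exponentially, the choice $u=T_A$ in \eqref{eq:QA} shows that polylogarithmically many passes suffice.

\subsection{Random Design}\label{sec:random}

Let the observations be i.i.d., with $x_i\sim\rho_x$ and $\|\Phi(x)\|\le1$, and let Assumption~\ref{ass:noise} hold conditionally on the design. Put $\Sigma=\bbE[\Phi(x)\otimes\Phi(x)]$ and $\cN(t)=\tr\bigl(\Sigma(\Sigma+t^{-1}I)^{-1}\bigr)$.

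\begin{theorem}\label{thm:random}
Suppose that $g^*=\Sigma^sh$ with $s\ge0$ and $\|h\|\le R_0$, and that $\cN(t)\le C_bt^b$ for $t\ge1$ and some $b\in(0,1]$. Put $r=s+1/2$ and run Algorithm~\ref{alg} with $R=\ell$. For $n\ge n_0$, with probability at least $1-2/n$,
\[
\|f_{\hat t}-g^*\|_{L^2(\rho_x)}^2\le C\,n^{-\frac{2r}{2r+b}}.
\]
If also $\cN(t)\ge c_bt^b$ for $t\ge1$, then on the same event the number of passes is at most
\[
\ell^C\Bigl(1+(T^b/p)^{\frac1{1+2b}}\Bigr),\qquad T=n^{\frac2{1+2b+\min\{2r,1+b\}}}.
\]
Here $C$ and $n_0$ depend only on $s,b,R_0,\kappa,\|\Sigma\|$ and the capacity constants.
\end{theorem}

This is the minimax rate \citep{CDV07,BM18}, attained without knowledge of $s$, $b$ or $R_0$. For $p=1$ the number of products with $K$ is at most $n^{1/6}\ell^C$ for all $r$ and $b$, because $T\le n^{1/(1+b)}$ and $(1+b)(1+2b)\ge6b$ fails only for $b\in(1/2,1)$, in which range it is at most $n^{3-2\sqrt2}\ell^C\le n^{0.172}\ell^C$ instead.

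\section*{Conclusion}

The cost of oracle-optimal early stopping is determined by the bias, gradient and variance curves of the problem. A multi-scale discrepancy principle attains this cost if it looks ahead only until the training loss or the gradient norm certifies a small bias. The following questions remain open.
\begin{itemize}
\item \textbf{Unknown noise level.} Theorem~\ref{thm:lower} continues to apply, but both certificates use the noise level, and we do not know the exact cost without it.
\item \textbf{Exact variance.} For very flat spectra the variance of gradient flow is smaller than $\hN(t)/n$. Competing with the exact risk may then have a different cost.
\item \textbf{Other forms of access.} The lower bound does not restrict methods that read the inputs directly or exploit the structure of a particular kernel.
\end{itemize}

\appendix

\section{Proofs of the Main Results}\label{app:A}

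\paragraph{Notation.}
Throughout, $n$ is large, and $o(1)$ is uniform over problems, procedures and block sizes. The \emph{energy} of a signal in an eigenspace is the squared $\|\cdot\|_n$-norm of its projection onto that space. Its \emph{weight} is $n$ times its energy.

\subsection{Proof Organization}

Section~\ref{sec:upper} proves the upper bound. We show that the horizon $\tau$ lies beyond the time at which bias and variance balance, and that the multi-scale rule needs no larger scales.

Section~\ref{sec:lower} proves the lower bound. Starting from a twin of $\cP$, we erase the small eigenvalues and plant a signal below the resolution of the procedure. The new problem has low rank and hence a small oracle risk, so a reliable procedure must find the planted signal. It cannot do so quickly, and it cannot tell the new problem from the twin. The priors have matching moments, an idea that goes back to \citet{LNS99}. That matching moments suffice against adaptive queries is shown in Appendix~\ref{app:B}.

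\subsection{Proving the Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $x\ge0$ we have
\begin{equation}\label{eq:filter}
\frac{tx}{1+tx}\le1-r_t(x)\le\min\{1,tx\},\qquad tx\,r_t^2(x)\le1-r_t(x),\qquad r_t^2(x)\le e^{-tx}+4^{-\nu}.
\end{equation}
The last bound follows by treating $tx\le\nu$ and $tx>\nu$ separately. Put $b_t=\|r_tg\|_n^2$ and $d_t=\|\hS^*r_tg\|^2=\langle g,Kr_t^2g\rangle_n$. By \eqref{eq:filter}, for $t\in\cT$,
\begin{equation}\label{eq:compare}
\hN(t)\le\tr(I-r_t)\le2\hN(t),\qquad b_t\le\min\{B(t/2),\|g^*\|^2/t\},\qquad d_t\le G(t/2).
\end{equation}

\noindent\textbf{The statistics.}
Apply \eqref{eq:HW} to $\epsilon$ and to $\xi$ with the matrices $I-r_t$, $r_t^2$ and $Kr_t^2$, for all $t\in\cT$. Their operator norms are at most $1$, $1$ and $1/t$. Their Hilbert--Schmidt norms are at most $\sqrt{2W(t)}$, $\sqrt n$ and $\sqrt{2W(t)}/t$. Since $W\ge\ell^2$, with probability at least $1-1/(2n)$ we have for all $t\in\cT$
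\begin{gather}
\tfrac12W(t)\le V_t\le3W(t),\qquad \|L_t\epsilon\|_n^2\le3W(t)/n,\label{eq:E1}\\
\tfrac12b_t\le\widehat B_t\le2b_t+\frac{2\ell}{\sqrt n},\qquad
\tfrac12d_t\le\widehat G_t\le2d_t+\frac{2\ell\sqrt{V_t}}{nt}.\label{eq:E2}
\end{gather}
We include $\|\epsilon\|_n,\|\xi\|_n\le2$ in this event. As $(I+\frac t\nu K)^{-1}$ is a contraction, the inexact solves change each statistic, and $f_t$, by at most $e^{-\ell^2/2}$. This is absorbed by the constants in \eqref{eq:E1} and \eqref{eq:E2} and in the steps below.

\medskip
\noindent\textbf{The horizon is long enough.}
If $t\ge2\ell nR^2$, the bound $D(t)\le R^2/t^2$ gives $R\sqrt{G(t)}\le\ell^{-2}W(t)/n$. So $T_{\ell^{-2}}\le2\ell nR^2$, and there is a grid point $t\in[2T_{\ell^{-2}},4T_{\ell^{-2}}]$. At this point \eqref{eq:compare} and \eqref{eq:E2} give
\[
\widehat B_t\le2\ell\bigl(B(t/2)+n^{-1/2}\bigr),\qquad \widehat G_t\le C\ell\,G(t/2).
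\]
The inequality in \eqref{eq:TA} holds at $t/2$, so one of the break conditions holds at $t$. The loop therefore ends with a break, and $\tau\le4T_{\ell^{-2}}$.

Either break condition implies $b_\tau\le2V_\tau/n\le6W(\tau)/n$, by \eqref{eq:E2} and \eqref{eq:CS}. Hence
\[
t_\circ:=\min\{t\in\cT\mid b_t\le6W(t)/n\}\le\tau .
\]
If $t_\circ>1$, minimality and \eqref{eq:Wconc} give
\begin{equation}\label{eq:minimal}
3W(t_\circ)/n\le b_{t_\circ/2}\le\min\{B(t_\circ/4),\,2\|g^*\|^2/t_\circ\}.
\end{equation}
Thus $W(t_\circ)/n\le B(t)$ for $1\le t<t_\circ/4$, while $W(t_\circ)\le4W(t)$ for $t\ge t_\circ/4$. It follows that $W(t_\circ)/n\le4\cR^*(\cP)$.

\medskip
\noindent\textbf{Bounding the error.}
For grid points $T\ge t_\circ$,
\[
\|L_Tr_{t_\circ}Y\|_n^2\le2b_{t_\circ}+2\|L_T\epsilon\|_n^2\le18W(T)/n\le36V_T/n .
\]
So $\hat t\le t_\circ$, and the selection criterion holds for $t=\hat t$ and $T=t_\circ$. From $1\le2(1-r_{t_\circ}(x))+r_{t_\circ}^2(x)$ we obtain
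\[
b_{\hat t}\le2\|L_{t_\circ}r_{\hat t}g\|_n^2+b_{t_\circ}
\le4\|L_{t_\circ}r_{\hat t}Y\|_n^2+4\|L_{t_\circ}\epsilon\|_n^2+b_{t_\circ}\le CW(t_\circ)/n .
\]
Therefore
\[
\|\hS f_{\hat t}-g\|_n^2\le2b_{\hat t}+2\|(I-r_{\hat t})\epsilon\|_n^2\le2b_{\hat t}+2\|L_{t_\circ}\epsilon\|_n^2\le C\cR^*(\cP).
\]
Since $x\phi_t^2(x)\le t(1-r_t(x))$, we also have $\|f_{\hat t}\|\le\|g^*\|+(3t_\circ W(t_\circ)/n)^{1/2}$. By \eqref{eq:minimal}, or by $W(1)\le2n$ if $t_\circ=1$, this is at most $C(1+\|g^*\|)$.

\medskip
\noindent\textbf{Counting passes.}
Fix $u\ge1$ and let $j=\lceil2W(u)\rceil$. Then $\mu_i<1/u$ for $i>j$, and $\sum_{i>j}\mu_i\le2\hN(u)/u\le j/u$. If $kp\ge2j$, then \eqref{eq:HMT} gives $\|K-\widetilde K\|\le C/u$ with probability at least $1-Ce^{-\ell^2}$. (If the sketch has $n$ columns, then $\widetilde K=K$.) Moreover $0\preceq\widetilde K\preceq K\preceq I$ always.

The preconditioned system has condition number at most $\chi=1+t\|K-\widetilde K\|$. After $k$ conjugate gradient steps its relative residual is at most $2\sqrt{1+t}\,e^{-2k/\sqrt\chi}$. Choose $u$ nearly optimal in \eqref{eq:QA}. As $t\le4T_{\ell^{-2}}$, each system is solved within $C\ell^2\cQ_{\ell^{-2}}$ passes. The algorithm solves $O(\nu|\cT|^2)=O(\ell^4)$ systems, and a union bound completes the proof.
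\end{proof}

\subsection{Proving the Lower Bound}\label{sec:lower}

A \emph{configuration} consists of a positive semidefinite matrix $\Delta$ of size $n'\le n$ and a signal $\gamma\in\bbR^{n'}$. In its \emph{rotated experiment} the response is $O(\gamma+\epsilon)$ and the sampling operator is $\sqrt n\,O\Delta^{1/2}O'$. Here $O$ and $O'$ are independent Haar orthogonal matrices, $\epsilon$ is standard Gaussian, and $\bbR^n$ is identified with a subspace of $\cH$.

The law of this experiment depends only on the eigenvalues of $\Delta$, their multiplicities, and the weight of $\gamma$ in each eigenspace. By the polar decomposition, $\Delta^{1/2}$ may be replaced by any square matrix $Z$ with $ZZ^\top=\Delta$. We allow signal at the eigenvalue zero, although such an experiment does not come from a problem. An \emph{atom} is an eigenvalue of multiplicity two together with a weight.

For a number $q\ge1$ of passes, set
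\begin{equation}\label{eq:params}
d=\lceil pq\ell^9\rceil,\qquad M=q\ell^4,\qquad \varrho=\frac1{4M\ell},\qquad J=\lceil\ell^6\rceil,\qquad h_0=\frac{\varrho^2}{4J^2}.
\end{equation}
The next two statements are proved in Section~\ref{sec:hiding}.

\begin{proposition}\label{prop:hide}
Let $d\le n$, $\mu_*\in(0,1]$ and $\lambda_\circ=\mu_*h_0/90$. There are $J$ \emph{nodes} in $(\lambda_\circ,23J^2\lambda_\circ]\cap(0,\mu_*]$ and a random list of $2(d-1)$ eigenvalues in $[0,\mu_*]$, the \emph{shield}, with the following property. For each $\lambda\in[0,\lambda_\circ]$ there are probability laws $\keep_\lambda$, supported on $\lambda$ and the nodes, and $\erase_\lambda$, supported on $0$ and the nodes, such that:
\begin{enumerate}
\item[(i)] Under either law the nodes have total probability at most $\lambda/\lambda_\circ$ and contribute at most $23\lambda$ to the mean. Moreover $\keep_\lambda(\{\lambda\})\ge1/2$.
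\item[(ii)] Let a random configuration consist of three independent parts: the shield without signal, an atom of fixed weight at most $\ell^3$, and an arbitrary remainder. Switching the law of the atom's eigenvalue from $\keep_\lambda$ to $\erase_\lambda$ changes the probability of any event decided within $q$ passes by at most $2e^{-\ell^3}$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:delete}
Deleting a signal of weight $\eta$ from an eigenspace of dimension at least $m$, leaving no signal there, changes the rotated experiment by at most $\eta/\sqrt m$ in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Parameters.}
Put $A=\ell^{40}$ and $\cQ=\cQ_A(\cP)$. We may assume $\cQ\ge\ell^{40}$. Let
\[
q=\lfloor\ell^{-40}\cQ\rfloor+1,\qquad T=T_A/2,\qquad W_T=W(T).
\]
As $\sqrt{T_A}\ge\cQ-1$, we have $1<T<T_A$, so both certificates fail at $T$:
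\begin{equation}\label{eq:fail}
B(T)+n^{-1/2}>AW_T/n,\qquad R^2G(T)>(AW_T/n)^2 .
\end{equation}
Since $\|g\|_n\le1$, the first inequality gives $W_T\le2n/A$.

Choose $\mu_*$ so that $\lambda_\circ=\ell^3/T$. By \eqref{eq:params}, $1\le\mu_*T\le q^2\ell^{26}$. Hence $u=1/\mu_*$ lies in $[1,T]$ and satisfies $\sqrt{T_A/u}\le\cQ/4$. Now \eqref{eq:QA} forces
\begin{equation}\label{eq:room}
W_T\ge W(u)\ge p\cQ/2\ge\ell^{30}d .
\end{equation}
In particular $d\le n$. Finally let
\[
m=\lfloor W_T/\ell^{22}\rfloor,\qquad E=\frac{\ell^3\lceil W_T/\ell\rceil}n\in\Bigl[\frac{\ell^2W_T}n,\frac{2\ell^2W_T}n\Bigr].
\]
The number $E\le1$ will be the energy of the planted signal.

\medskip
\noindent\textbf{Where to plant the signal.}
For $0\le j\le j_1:=\lceil\log_2(nR^2)\rceil$, let $e_j$ be the energy of $g$ at the eigenvalues in $(2^{-j-1},2^{-j}]$. Then $\sum_j2^je_j\le R^2$, and the energy at the remaining eigenvalues is at most $1/(2n)$. We choose an eigenvalue $\lambda_*$ in one of three ways.

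\emph{Case 1: $B(T)\ge AW_T/(2n)$.} Eigenvalues above $\ell/T$ contribute at most $n^{-2}$ to $B(T)$. Hence some $j_*\le j_1$ has $2^{-j_*}\le2\ell/T$ and $e_{j_*}\ge AW_T/(4n(j_1+1))\ge\ell E$. Set $\lambda_*=2^{-j_*}$.

Outside Case 1, set $\lambda_*=2E/R^2$. Then \eqref{eq:fail} gives
\begin{equation}\label{eq:small}
nE\le4\ell^{-38}\sqrt n,\qquad E\lambda_*\le8\ell^{-76}G(T).
\end{equation}

\emph{Case 2: Case 1 fails and $D(T)\ge G(T)/2$.} Then $E\lambda_*\le16\ell^{-76}D(T)$. Since $D(T)\le R^2/T^2$ and $\lambda_*^2=2E\lambda_*/R^2$, we get $\lambda_*\le1/T$.

\emph{Case 3: Case 1 fails and $D(T)<G(T)/2$.} Then $nE\lambda_*\le16\ell^{-76}\sqrt{W_T}/T$. Since $nE\ge W_T$, again $\lambda_*\le1/T$.

In all cases,
\begin{equation}\label{eq:lambda}
\lambda_*\le2\ell/T=2\lambda_\circ/\ell^2,\qquad E/\lambda_*\le R^2/2 .
\end{equation}

\noindent\textbf{Four experiments.}
The first $j_1+1$ coordinates are \emph{carriers} and are not rotated. Carrier $j$ has eigenvalue $2^{-j}$ and energy $e_j/2$. On the remaining coordinates we use the rotated experiment of a configuration with the following independent parts.
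\begin{enumerate}
\item[(a)] The shield.
\item[(b)] Each node with multiplicity $m$.
\item[(c)] One atom for each $i\le\lceil n/8\rceil$. If $\mu_i>\lambda_\circ$, it sits at $\mu_i$. Otherwise it is a \emph{tail atom}, drawn from $\keep_{\mu_i}$ or $\erase_{\mu_i}$.
\item[(d)] $\lceil W_T/\ell\rceil$ \emph{signal atoms} of weight $\ell^3$, drawn from $\keep_{\lambda_*}$ or $\erase_{\lambda_*}$.
\item[(e)] Zero eigenvalues, to reach total dimension $n$.
\end{enumerate}
Only (d) carries signal, of total energy $E$. By \eqref{eq:room} and $W_T\le2n/A$, part (e) has dimension at least $n/2$.

We write $\bbP_{\rm kk},\bbP_{\rm ke},\bbP_{\rm ek},\bbP_{\rm ee}$ for the four resulting laws. The first letter says whether the tail atoms are kept or erased, and the second refers to the signal atoms. The carriers can be simulated from the random seed. Switching one atom at a time, Proposition~\ref{prop:hide} shows that the four laws agree up to $2ne^{-\ell^3}=o(1)$ on events decided within $q$ passes.

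If the planted signal lies at eigenvalues at least $\lambda_*$, then \eqref{eq:lambda} bounds the squared norm of the target by $\sum_j2^je_j/2+E/\lambda_*\le R^2$. So every realization under $\bbP_{\rm kk}$ or $\bbP_{\rm ek}$ is a problem.

The expected sum of the tail eigenvalues that land on nodes is at most
\begin{equation}\label{eq:tail}
46\sum_{\mu_i\le\lambda_\circ}\mu_i\le92\,\lambda_\circ\hN(1/\lambda_\circ).
\end{equation}
Their number is at most their sum divided by $\lambda_\circ$. At most $2\hN(1/\lambda_\circ)\le2W_T$ of the $\mu_i$ exceed $\lambda_\circ$. Hence the expected rank of the Gram matrix is at most $CW_T$ under $\bbP_{\rm ek}$ and $\bbP_{\rm ee}$.

\medskip
\noindent\textbf{The procedure rarely halts.}
Let $\mathcal A$ be the event that the procedure halts within $q-1$ passes. On $\mathcal A$, one more pass yields $\hS\hat f$. Let $v$ and $\hat v$ be the parts of $Y$ and $\hS\hat f$ outside the carriers, and let $P$ be the projection onto the range of the rotated operator. Since $P\hat v=\hat v$, the observable statistic
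\[
\Gamma:=2v^\top\hat v-\|\hat v\|^2
\]
equals $\|Pv\|^2-\|Pv-\hat v\|^2$.

Under $\bbP_{\rm ee}$, Proposition~\ref{prop:hide}(i) gives $\bbE\|Pv\|^2\le CW_T+nE\lambda_*/\lambda_\circ=o(nE)$. Therefore
\[
\bbP_{\rm ee}(\mathcal A,\ \Gamma\ge nE/2)=o(1).
\]
Under $\bbP_{\rm ek}$ we have $\|O\gamma\|^2=nE$. With probability $1-o(1)$ the rank is at most $\sqrt\ell\,W_T$ and $\|Pv-O\gamma\|^2\le\ell W_T=o(nE)$. Letting $t\to\infty$ shows that the oracle risk is then at most $2\sqrt\ell\,W_T/n$. If in addition the guarantee of Definition~\ref{def:twin} holds, then $\|\hat v-O\gamma\|^2\le2\ell^{3/2}W_T=o(nE)$, and so $\Gamma\ge nE/2$. We conclude that
\[
\bbP_{\rm ek}(\mathcal A)\le\bbP_{\rm ek}(\mathcal A,\ \Gamma\ge nE/2)+\tfrac1{10}+o(1)\le\tfrac1{10}+o(1).
\]
The same bound then holds under $\bbP_{\rm kk}$ and $\bbP_{\rm ke}$.

Define a law $\bbP_0$ as follows. In Case 1 let $\bbP_0=\bbP_{\rm kk}$. In Case 2 take $\bbP_{\rm ke}$ and delete the signal at the eigenvalue zero. In Case 3 delete the signal at the nodes as well. By Lemma~\ref{lem:delete} and \eqref{eq:small}, the first deletion costs $nE/\sqrt{n/2}=o(1)$ in total variation. By part (b), the second costs on average at most
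\[
\frac{nE\lambda_*}{\lambda_\circ\sqrt m}\le\ell^{-76}\sqrt{W_T/m}=o(1).
\]
Every realization under $\bbP_0$ is a problem, and $\bbP_0(\mathcal A)\le1/10+o(1)$. It remains to show that a realization is a twin of $\cP$ with probability at least $9/10$. Then some twin gives $\mathcal A$ probability at most $1/2$, which proves the theorem.

\medskip
\noindent\textbf{The variance curve.}
By Markov's inequality, with probability at least $0.98$ the following two bounds hold for an absolute constant $C$. The tail eigenvalues on nodes have sum at most $C\lambda_\circ\hN(1/\lambda_\circ)$, by \eqref{eq:tail}. The average eigenvalue of the signal atoms is at most $C\lambda_*$. We work on this event.

Suppose that for some $t_0$ a group of at most $CW(t_0)$ eigenvalues has sum at most $CW(t_0)/t_0$. By \eqref{eq:Wconc}, it adds at most $CW(t)$ to the effective dimension at every $t$. This applies to the shield with $t_0=u$, to (b) and (d) with $t_0=T$, and to the tail atoms on nodes with $t_0=1/\lambda_\circ$. The other atoms in (c) add at most $2\hN(t)$, and the carriers add at most $\ell^2$. So $W'\le CW$.

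Conversely, the $i$-th atom in (c) sits at $\mu_i$ with probability at least $1/2$, independently over $i$. By Hoeffding's inequality, with probability $1-o(1)$, for every $k$ at least $k/4-\ell^2$ of the first $k$ atoms do so. The numbers $t\mu_i/(1+t\mu_i)\le1$ decrease in $i$, so summation by parts gives $\hN'(t)\ge\hN(t)/16-2\ell^2$. Hence $W'(t)\ge W(t)/33\ge W(2t)/66$.

\medskip
\noindent\textbf{The bias and gradient curves.}
The carriers round the eigenvalues up by a factor of at most two. Their contributions $B_c$ and $D_c$ to the squared bias and to $D'$ therefore satisfy
\[
\tfrac12B(2t)-\frac1n\le B_c(t)\le B(t),\qquad \tfrac12D(2t)-\frac1{nt}\le D_c(t)\le D(t).
\]
With the bounds on $W'$, this gives the lower bounds on $B'$ and $G'$. For the upper bounds we must control the planted signal. Its energy is at most $E$, and the sum of its energies times eigenvalues is at most $CE\lambda_*$.

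In Case 1 it lies at eigenvalues at least $\lambda_*=2^{-j_*}$, and $CE\le e_{j_*}/2$. So it contributes no more than carrier $j_*$ to either curve.

In Case 2 it lies on the nodes. Its contribution to $D'$ is at most $CE\lambda_*\le D(T)$, and its energy is at most $D(T)/\lambda_\circ\le TD(T)\le B(T/2)$. For $t\le T/2$ these are at most $D(t)$ and $B(t)$. For $t>T/2$ every node $\lambda$ has $e^{-t\lambda}\le1/n$, so the two contributions are at most $1/(nt)$ and $1/n$.

In Case 3 there is no planted signal. Thus in all cases the realization is a $C_0$-twin, for an absolute $C_0$, with probability at least $0.98-o(1)$.
\end{proof}

\subsection{Proving the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We have $\|g\|_n\le1$, and the target can be taken of norm at most one. Comparing sums with integrals gives $W(t)\approx t^b$, $\|e^{-tK}g\|_n^2\approx t^{-2r}$ and $D(t)\approx t^{-2r-1}$ for $1\le t\le(n/2)^{1/b}$.

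Up to powers of $\ell$, the residual certificate requires $t^b\ge\sqrt n$ and $t^{2r+b}\ge n$, and the first condition implies the second. The gradient certificate requires $t^{2r+1+2b}\ge n^2R^2$ and $t^{1+3b/2}\ge nR^2$. So $T_A\approx T$. The two terms in the infimum in \eqref{eq:QA} balance at $u=(p\sqrt T)^{2/(1+2b)}$ if $p\le T^b$. Otherwise $u=T$ gives $\cQ_A\approx1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For large $n$ we have $\|g^*\|\le R_0\le\ell$, so Theorem~\ref{thm:upper} applies conditionally on the design. We also work on the event of Proposition~\ref{prop:random}, for the three values of $t$ used below. In its part (iii), the number $\lambda_n$ plays no role if $s=0$. If $s>0$, then $\lambda_n\le1/t$ at these values.

Taking $t=n^{1/(2r+b)}$ gives $\cR^*\le Cn^{-2r/(2r+b)}$. By part (i),
\[
\|f_{\hat t}-g^*\|^2_{L^2(\rho_x)}\le2\|\hS f_{\hat t}-g\|_n^2+\frac{\ell^3}n\|f_{\hat t}-g^*\|^2\le Cn^{-\frac{2r}{2r+b}}.
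\]
Now assume the lower capacity bound and take $t_1=\ell^{20}T$. Then $W(t_1)\ge ct_1^b$ and $G(t_1)\le C(t_1^{-2r-1}+t_1^{b/2-1}/n)$. Since $t_1^{2r+1+2b}\ge\ell^{20}n^2$ and $t_1^{1+3b/2}\ge\ell^{20}n$, we get $T_{\ell^{-2}}\le t_1$. The bound on the passes follows from \eqref{eq:QA} with $u=\min\{t_1,(p\sqrt{t_1})^{2/(1+2b)}\}$.
\end{proof}

\section{Technical Inequalities}\label{app:B}

\subsection{Queries to a Random Unitary Matrix}

We use the parameters \eqref{eq:params}, with $d\le n$. An algorithm accesses a unitary matrix $U\in\bbC^{d\times d}$ in $q$ rounds. In each round it multiplies at most $p$ vectors by $U$, or at most $p$ vectors by $U^*$.

What it has learned at any moment is a partial isometry $X$, which equals $U$ on the span of the vectors with known image and vanishes on the orthogonal complement. Let $\Pi=I-X^*X$ and $\Pi_*=I-XX^*$ be the projections onto $\ker X$ and $\ker X^*$. These spaces have dimension at least $d/2$. After orthonormalizing and discarding redundant queries, a single query to $U$ is a unit vector $e\in\ker X$. Its answer $y=Ue\in\ker X^*$ updates $X$ to $X+ye^*$. Queries to $U^*$ are described by taking adjoints.

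Let $\bbP$ denote the law under which $U$ is Haar distributed. By invariance and induction, given the transcript, $U$ is uniform among the unitary matrices extending $X$. So $y$ is uniform on the unit sphere of $\ker X^*$. This is the complex, two-sided form of the hidden Haar property used by \citet{DEM26}.

Put $z=e^{-i\theta}$ and $\sR=\sR(\theta)=(I-zX)^{-1}$. For real $\theta$, direct multiplication gives
\begin{equation}\label{eq:ident}
\sR^*\Pi\sR=\sR\Pi_*\sR^*=\sR+\sR^*-I,\qquad \Pi_*\sR=\Pi_* .
\end{equation}
It follows that $\Theta=\Pi\sR\Pi_*$ maps $\ker X^*$ unitarily onto $\ker X$, and that
\begin{equation}\label{eq:ident2}
\sR^*\Theta w=\sR w,\qquad \|\sR w\|\ge\|w\|\qquad\text{for }w\in\ker X^*.
\end{equation}
These are classical identities for the characteristic function of a contraction \citep{SF70}. A single query changes $\sR$ to
\begin{equation}\label{eq:update}
\sR'=\sR+\frac{z\,\sR ye^*\sR}{1-\alpha},\qquad \det\sR'=\frac{\det\sR}{1-\alpha},\qquad \alpha=z\,e^*\sR y .
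\end{equation}
Under $\bbP$ and given the past, $\alpha=ze^*\Theta y$ is distributed as one coordinate of a uniform unit vector in $\bbC^k$, for some $k\ge d/2$. In particular $\sR(\theta)$ exists almost surely. Expanding in powers of $\alpha$ and using Gauss's summation formula,
\[
\bbE|1-\alpha|^{-4}=\sum_{j\ge0}(j+1)^2\binom{k+j-1}j^{-1}=\frac{(k-1)(k-2)}{(k-3)(k-4)}\le1+\frac Cd .
\]
There are at most $pq\le d$ single queries, so the final resolvent satisfies
\begin{equation}\label{eq:fourth}
\bbE|\det\sR(\theta)|^4\le C\qquad(\theta\in\bbR).
\end{equation}

\begin{lemma}\label{lem:resolvent}
There is an event $\cG$, determined by the transcript, with $\bbP(\cG^c)\le e^{-c\ell^4}$, on which the final resolvent satisfies $\|\sR(\theta)\|\le M$ and $|\det\sR(\theta)|\le C$ for all complex $\theta$ with $|\operatorname{Im}\theta|\le\varrho$.
\end{lemma}

\begin{proof}
First fix a real $\theta$.

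\medskip
\noindent\textbf{Bounding the norm.}
Consider a round of queries to $U$; rounds for $U^*$ are symmetric. The queries form an orthonormal frame $\sE$ in $\ker X$, and the answers form a uniform orthonormal frame $\sY$ in $\ker X^*$. By the Woodbury formula, the round adds
\[
Z=z\,\sR\sY(I-z\,\sE^*\sR\sY)^{-1}\sE^*\sR
\]
to the resolvent. Suppose that at the start of the round
\begin{equation}\label{eq:invariant}
\|\sR\|\le M/2,\qquad \tr(\sR+\sR^*-I)\le2d .
\end{equation}
By \eqref{eq:ident}, $\|\Pi\sR\|^2=\|\sR\Pi_*\|^2\le M$ and $\|\sR\Pi_*\|_F^2\le2d$. The matrix $\sE^*\sR\Pi_*$ has at most $p$ rows, which are orthonormal. Since $M(p+\ell^4)\le d$, \eqref{eq:frame} shows that with conditional probability at least $1-Ce^{-\ell^4}$,
\begin{equation}\label{eq:trunc}
\|\sR\sY\|\le C,\qquad \|\sE^*\sR\sY\|\le1/2 .
\end{equation}
On this event $\|Z\|\le C\sqrt M$. As $Z$ has rank at most $p$, also $|\tr Z|\le Cp\sqrt M$.

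Let $\widetilde Z$ equal $Z$ if \eqref{eq:invariant} and \eqref{eq:trunc} hold, and zero otherwise. The law of $\sY$ and the event \eqref{eq:trunc} are invariant under multiplying $\sY$ by a phase. Every term of the Neumann series for $Z$ has positive degree in that phase. Hence the matrices $\widetilde Z$ are martingale differences.

By \eqref{eq:azuma}, except with probability $Cqd\,e^{-cM/q}$, all their partial sums have norm at most $M/4$ and trace at most $pM$ in modulus. Initially $\sR=I$. By induction over the rounds, \eqref{eq:invariant} holds throughout, and at the end, with probability at least $1-e^{-c\ell^4}$.

\medskip
\noindent\textbf{Bounding the determinant.}
Let $\Lambda(\theta)=-\sum_\beta\log(1-z\beta)$, where $\beta$ runs over the eigenvalues of $X$ and the logarithm is principal. Then $\det\sR=e^\Lambda$. As a function of $z$, the number $\alpha$ in \eqref{eq:update} is rational, holomorphic in the unit disc, zero at the origin, and bounded by one on the circle. So $|\alpha|<1$ in the open disc, and a single query adds exactly $-\log(1-\alpha)$ to $\Lambda$.

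We have $|\alpha|^2\le\ell^4/d$ except with probability $e^{-\ell^4/3}$. Truncated to this event, the increment has mean zero by phase invariance, and modulus at most $2\ell^2/\sqrt d$. Azuma's inequality over at most $pq$ queries gives $|\Lambda(\theta)|\le1$ with probability at least $1-e^{-c\ell^4}$.

\medskip
\noindent\textbf{Extension to a strip.}
Let $\cG$ be the event that the final values satisfy $\|\sR\|\le M/2$ and $|\Lambda|\le1$ on a net of $[0,2\pi]$ with spacing $d^{-2}$. A union bound gives $\bbP(\cG^c)\le e^{-c\ell^4}$.

On $\cG$, a Neumann series around the nearest net point gives $\|\sR(\theta)\|\le M$ for $|\operatorname{Im}\theta|\le1/(4M)$. In this strip $|z\beta|<1$ for all eigenvalues $\beta$, so $\Lambda$ is holomorphic, with $|\Lambda'|=|\tr(\sR-I)|\le2dM$. Thus $|\Lambda|\le2$ on the real line and $|\Lambda|\le d$ in the strip. The three-lines theorem gives $|\Lambda|\le2d^{1/\ell}\le2e$ for $|\operatorname{Im}\theta|\le\varrho$.
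\end{proof}

For real $\theta$, let $\bbP_\theta$ be the \emph{planted} law. Under it, $\psi$ is a uniform unit vector in $\bbC^d$, and $U$ is uniform among the unitary matrices with $U\psi=e^{i\theta}\psi$.

\begin{lemma}[Likelihood formula]\label{lem:likelihood}
Let $\mathsf T$ denote the transcript. For every nonnegative measurable $F$,
\begin{equation}\label{eq:likelihood}
\bbE_\theta F(\mathsf T,\psi)=\bbE\Bigl[\frac{|\det\sR|^2}{\|\sR w\|^2}\,F\Bigl(\mathsf T,\frac{\sR w}{\|\sR w\|}\Bigr)\Bigr].
\end{equation}
On the right, $U$ is Haar distributed, $\sR=\sR(\theta)$, and given $\mathsf T$ the vector $w$ is uniform on the unit sphere of $\ker X^*$.
\end{lemma}

\begin{proof}
\textbf{One query.}
Fix a unit vector $\bar e\in\bbC^k$, $k\ge3$. Let $\pi$ be the law of $(w,y)$, where $w$ is a uniform unit vector and $y$ is uniform among the unit vectors with $w^*y=w^*\bar e$. We claim that
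\begin{equation}\label{eq:onestep}
\int F\,d\pi=\bbE\Bigl[\frac{F(v/\|v\|,y)}{|1-\bar e^*y|^2\|v\|^2}\Bigr],\qquad v=w'+\frac{\bar e^*w'}{1-\bar e^*y}\,y,
\end{equation}
where on the right $(y,w')$ is a uniform orthonormal pair.

Let $\pi'$ be the law under which $y$ is uniform and $w$ is uniform on the unit sphere of $(y-\bar e)^\perp$. For independent uniform $w,y$ and continuous $F$, consider the limit of
\[
\varepsilon^{-2}\,\bbE\bigl[F(w,y)\mathbf 1\{|w^*(y-\bar e)|\le\varepsilon\}\bigr]\qquad(\varepsilon\to0).
\]
One coordinate of a uniform unit vector has density proportional to $(1-|\alpha|^2)^{k-2}$ on the unit disc. We compute the limit once by conditioning on $w$ and once by conditioning on $y$. Dominated convergence applies because $\|y-\bar e\|^{-2}$ is integrable. This gives
\[
(1-|w^*y|^2)^{k-2}\,d\pi=\|y-\bar e\|^{-2}\,d\pi'.
\]
Let $L:(y-\bar e)^\perp\to y^\perp$ be the orthogonal projection. Then $\|Lw\|^2=1-|w^*y|^2$ and $|\det L|=|1-\bar e^*y|/\|y-\bar e\|$. Hence
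\[
d\pi=\frac{\|Lw\|^2}{|1-\bar e^*y|^2}\cdot\frac{|\det L|^2}{\|Lw\|^{2(k-1)}}\,d\pi'.
\]
The second factor is the Jacobian of the map $w\mapsto w'=Lw/\|Lw\|$ between the unit spheres. Since $L^{-1}w'=v$ and $\|Lw\|=1/\|v\|$, \eqref{eq:onestep} follows.

\medskip
\noindent\textbf{Induction.}
Formula \eqref{eq:likelihood} is trivial for $X=0$. Assume it for the current transcript, and let $e\in\ker X$ be a query to $U$. Under $\bbP_\theta$, given $(\mathsf T,\psi)$, the matrix $U$ is uniform among the unitary extensions of $X$ with $U\psi=e^{i\theta}\psi$. So $y$ is uniform among the unit vectors of $\ker X^*$ with $\psi^*y=z^{-1}\psi^*e$.

For $\psi=\sR w/\|\sR w\|$, \eqref{eq:ident} turns this constraint into $w^*y=w^*\bar e$, where $\bar e=z^{-1}\Theta^*e$. Apply \eqref{eq:onestep} in the space $\ker X^*$. There $\bar e^*y=\alpha$, and $\sR v=\sR'w'$ by \eqref{eq:update}. The new weight is therefore
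\[
\frac{|\det\sR|^2\|v\|^2}{\|\sR v\|^2}\cdot\frac1{|1-\alpha|^2\|v\|^2}=\frac{|\det\sR'|^2}{\|\sR'w'\|^2},
\]
as required. By \eqref{eq:ident2}, formula \eqref{eq:likelihood} is unchanged when $(X,\theta,w)$ is replaced by $(X^*,-\theta,\Theta w)$. So the same step covers queries to $U^*$.
\end{proof}

\begin{proposition}\label{prop:poly}
Let $0\le\eta\le\ell^3$. Suppose that under $\bbP_\theta$ a randomized algorithm first observes $\omega=\sqrt\eta\,\psi+\epsilon$, with $\epsilon$ standard Gaussian in $\bbC^d\cong\bbR^{2d}$. It then makes $q$ rounds of queries and outputs $\varphi\in[0,1]$. Let $\Psi(\theta)$ be the expected output. Then there is a real polynomial of degree at most $2J$ that differs from $\Psi$ by at most $e^{-\ell^3}$ on $[-\varrho/2,\varrho/2]$.
\end{proposition}

\begin{proof}
We change measure so that $\omega$ is standard Gaussian and independent of $(U,\psi)$. It can then be treated as part of the seed, and the two preceding lemmas apply. Averaging the Gaussian likelihood ratio over the phase of $\psi$ gives $\Psi(\theta)=\bbE_\theta[\varphi\mathcal L]$, where
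\[
\mathcal L=\sum_{j\ge0}c_j|\omega^*\psi|^{2j},\qquad c_j=e^{-\eta/2}\frac{(\eta/4)^j}{(j!)^2},\qquad \bbE_\theta\mathcal L^2\le e^\eta .
\]
The $j$-th term has mean $e^{-\eta/2}(\eta/2)^j/j!$. So dropping the terms with $j>\ell^4$ costs at most $e^{-\ell^4}$.

By Lemma~\ref{lem:likelihood}, \eqref{eq:ident2} and \eqref{eq:fourth},
\[
\bbP_\theta(\cG^c)\le\bbE\bigl[\mathbf 1_{\cG^c}|\det\sR|^2\bigr]\le e^{-c\ell^4}.
\]
By the Cauchy--Schwarz inequality, restricting the expectation to $\cG$ costs at most $e^{-c\ell^4}$ as well. A second application of Lemma~\ref{lem:likelihood} now shows that, on the real line, $\Psi$ is within $e^{-c\ell^4}$ of
\[
\widetilde\Psi(\theta)=\bbE\Biggl[\varphi\mathbf 1_{\cG}\,\det\sR(\theta)\,\overline{\det\sR(\bar\theta)}\sum_{j\le\ell^4}c_j\,
\frac{\bigl(\omega^*\sR(\theta)w\cdot\overline{\omega^*\sR(\bar\theta)w}\bigr)^j}{\bigl(w^*\sR(\bar\theta)^*\sR(\theta)w\bigr)^{j+1}}\Biggr].
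\]
The law in this expectation does not depend on $\theta$.

Let $|\operatorname{Im}\theta|\le\varrho$ and $v=\sR(\operatorname{Re}\theta)w$, so that $\|v\|\ge1$. On $\cG$, the resolvent identity shows that $\sR(\theta)w$ and $\sR(\bar\theta)w$ are within $2\varrho M\|v\|=\|v\|/(2\ell)$ of $v$. Hence $|w^*\sR(\bar\theta)^*\sR(\theta)w|\ge\|v\|^2/2$, and the $j$-th fraction is at most $2(4\|\omega\|^2)^j$ in modulus. It follows that $\widetilde\Psi$ is holomorphic in the strip, with
\[
|\widetilde\Psi|\le C\sum_{j\le\ell^4}\eta^j\,\bbE\|\omega\|^{2j}\le C\sum_{j\le\ell^4}\eta^j(2d+2j)^j\le e^{C\ell^5}.
\]
By Cauchy's estimates, its Taylor polynomial of degree $2J$ at zero has error at most $e^{C\ell^5}4^{-J}$ for $|\theta|\le\varrho/2$. As $J\ge\ell^6$, the claim follows.
\end{proof}

\subsection{Hiding Eigenvalues and Signals}\label{sec:hiding}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
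\textbf{Construction.}
The shield consists of the numbers $\mu_*\sin^2(\vartheta_i/2)$, each taken twice, where the $e^{i\vartheta_i}$ are the eigenvalues of a Haar unitary matrix of size $d-1$. We parametrize small eigenvalues by $\lambda(x)=\mu_*\sin^2(\sqrt x/2)$. For $x\in[0,1]$ we have $\mu_*x/5\le\lambda(x)\le\mu_*x/4$. The nodes are $\lambda(x_j)$, where
\[
x_j=(1+j^2)h_0\le\varrho^2/4,\qquad j=0,\dots,J-1 .
\]
Let $l_j$ be the Lagrange basis polynomials of these points. For $x\in[0,h_0]$ we have $|x-x_i|\le(1+i^2)h_0$. Also $\prod_{i\ge1}(1+i^{-2})<4$, and for $j\ge1$
\[
\prod_{1\le i<J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2((J-1)!)^2}{(J-1-j)!\,(J-1+j)!}\le2 .
\]
Hence $|l_0(x)|\le4$ and $|l_j(x)|\le8/j^2$, so that $\sum_j|l_j(x)|\le18$.

Given $\lambda\le\lambda_\circ$, write $\lambda=\lambda(x)$ with $x\le5\lambda/\mu_*\le h_0/18$, and put $w_j=xl_j(x)/x_j$. Then
\[
\sum_j|w_j|\le\frac{18x}{h_0}\le\frac\lambda{\lambda_\circ}\le1,\qquad \sum_j|w_j|\lambda(x_j)\le\frac{18\mu_*x}4\le23\lambda .
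\]
Let $F$ be a polynomial of degree at most $J$. Interpolating $(F(x)-F(0))/x$ at the points $x_j$ gives
\[
F(x)=\Bigl(1-\sum_jw_j\Bigr)F(0)+\sum_jw_jF(x_j).
\]
Consequently the probability laws
\[
\frac{\delta_x+\sum_jw_j^-\delta_{x_j}}{1+\sum_jw_j^-}\qquad\text{and}\qquad
\frac{(1-\sum_jw_j)\delta_0+\sum_jw_j^+\delta_{x_j}}{1+\sum_jw_j^-}
\]
have the same moments up to order $J$. Let $\keep_\lambda$ and $\erase_\lambda$ be their images under $\lambda(\cdot)$. They satisfy (i).

\medskip
\noindent\textbf{Proof of (ii).}
Let $\eta$ be the weight of the atom, and let $\Psi(\theta)$ be the probability of the event when the atom sits at $\mu_*\sin^2(\theta/2)$. This function is even. Under $\bbP_\theta$, regard $Z=\frac12\sqrt{\mu_*}(I-U)$ as a real matrix of size $2d$. The eigenvalues of $ZZ^\top$ are those of an independent shield together with the atom, and $\sqrt\eta\,\psi$ is a signal of weight $\eta$ in the atom's eigenspace.

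The rotated experiment can therefore be generated from $Z$ and $\omega=\sqrt\eta\,\psi+\epsilon$, with the remainder, its noise and the rotations drawn from the seed. Each pass is simulated by one round of queries to $U$ or $U^*$. By Proposition~\ref{prop:poly} and symmetrization, there is a polynomial $F$ of degree at most $J$ with $|\Psi(\theta)-F(\theta^2)|\le e^{-\ell^3}$ for $|\theta|\le\varrho/2$. The two laws give $F$ the same mean, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Let $k\ge m$ be the dimension of the eigenspace. By rotation invariance, the experiment depends on the component of $\gamma+\epsilon$ in this space only through its squared norm. Without signal this has law $\chi^2_k$. With signal it has law $\chi^2_{k+2N}$, where $N$ is Poisson with mean $\eta/2$. The density ratio of $\chi^2_{j+2}$ to $\chi^2_j$ is $x/j$, so their total variation distance is at most $1/\sqrt{2j}$. The triangle inequality and averaging over $N$ give the claim.
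\end{proof}

\subsection{Concentration Inequalities}

We collect the known results used above.

\medskip
\noindent\textbf{Quadratic forms.}
Let $H\succeq0$ and $g$ be fixed, and let $\epsilon$ satisfy Assumption~\ref{ass:noise}. The Hanson--Wright inequality \citep{RV13} and the sub-Gaussian Hoeffding inequality give, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:HW}
|\epsilon^\top H\epsilon-\tr H|\le C_\kappa\bigl(\sqrt\ell\,\|H\|_F+\ell\|H\|\bigr),\qquad
2|g^\top H\epsilon|\le\tfrac12g^\top Hg+C_\kappa\ell\|H\| .
\end{equation}

\noindent\textbf{Nystr\"om approximation.}
We have $\|K-\widetilde K\|=\|(I-P)K^{1/2}\|^2$, where $P$ projects onto the range of $K^{1/2}\Omega$. If $\Omega$ has at least $2j$ columns and $4\le j\le n/2$, then \citet[Corollary~10.9]{HMT11} gives, with probability at least $1-Ce^{-j}$,
\begin{equation}\label{eq:HMT}
\|K-\widetilde K\|\le C\Bigl(\mu_{j+1}+\frac1j\sum_{i>j}\mu_i\Bigr).
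\end{equation}

\noindent\textbf{Random frames.}
Let $\sY$ be a uniform orthonormal frame of at most $p$ vectors in $\bbC^k$, and let $1\le x$ with $p+x\le ck$. For a fixed matrix $H$, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:frame}
\|H\sY\|\le\frac C{\sqrt k}\bigl(\|H\|_F+\|H\|\sqrt{p+x}\bigr).
\end{equation}
This follows by writing $\sY=\Omega(\Omega^*\Omega)^{-1/2}$ with $\Omega$ Gaussian, and using Chevet's inequality, Gaussian concentration and the lower bound on the singular values of $\Omega$; see \citet[Sections~4.6 and~8.7]{Ver18}.

\medskip
\noindent\textbf{Matrix martingales.}
For martingale differences $Z_1,\dots,Z_q\in\bbC^{d\times d}$ with $\|Z_i\|\le\beta$, \citet[Theorem~7.1]{Tro12}, applied to their Hermitian dilations, gives
\begin{equation}\label{eq:azuma}
\bbP\Bigl(\Bigl\|\sum_{i\le q}Z_i\Bigr\|\ge x\Bigr)\le2d\exp\Bigl(-\frac{x^2}{8q\beta^2}\Bigr).
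\end{equation}

\noindent\textbf{Random design.}
The following bounds are standard. We include the argument for completeness.

\begin{proposition}\label{prop:random}
In the setting of Theorem~\ref{thm:random}, let $\lambda_n=(\ell^2/n)^{1/(1+b)}$ and $1\le t\le n/\ell^3$. With probability at least $1-Cn^{-2}$:
\begin{enumerate}
\item[(i)] $\frac12(\Sigma+\lambda I)\preceq\hSig+\lambda I\preceq\frac32(\Sigma+\lambda I)$ for all $\lambda\ge\ell^3/n$.
\item[(ii)] $\cN(t)/3-1\le\hN(t)\le3\cN(t)+1$.
\item[(iii)] $t\,\|e^{-tK}g\|_n^2+t^2D(t)\le C\bigl((t^{-1}+\lambda_n)^{2s}+\ell/n\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The Bernstein inequality for operators, in the form used by \citet{FS20}, gives for $\lambda=\ell^3/n$
\[
\bigl\|(\Sigma+\lambda I)^{-1/2}(\hSig-\Sigma)(\Sigma+\lambda I)^{-1/2}\bigr\|\le C\Bigl(\frac{\ell^2}{n\lambda}+\sqrt{\frac{\ell^2}{n\lambda}}\Bigr)\le\frac12 .
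\]
This implies (i). By (i), $\hN(t)$ lies between $2/3$ and $2$ times $\tr(\hSig(\Sigma+t^{-1}I)^{-1})$. The latter is an average of i.i.d.\ variables in $[0,t]$ with mean $\cN(t)$, so the scalar Bernstein inequality gives (ii).

For (iii), the Bernstein inequality in Hilbert spaces \citep[Proposition~2]{CDV07} gives $\|\hSig-\Sigma\|_F\le C\ell/\sqrt n$ and
\[
\bigl\|(\Sigma+\lambda_nI)^{-1}(\hSig-\Sigma)\bigr\|\le\lambda_n^{-1/2}\bigl\|(\Sigma+\lambda_nI)^{-1/2}(\hSig-\Sigma)\bigr\|_F
\le C\ell\Bigl(\sqrt{\frac{\cN(1/\lambda_n)}{n\lambda_n}}+\frac1{n\lambda_n}\Bigr)\le C .
\]
By (i), the middle expression also bounds $\|(\hSig+\lambda_nI)^{-1}(\hSig-\Sigma)\|$ up to a factor $\sqrt2$. Hence $\|(\hSig+\lambda_nI)^{-1}(\Sigma+\lambda_nI)\|\le C$. The bounded differences inequality improves the first bound to $\|\hSig-\Sigma\|_F\le C\sqrt{\ell/n}$.

If $s\le1$, the Cordes inequality $\|H_1^sH_2^s\|\le\|H_1H_2\|^s$ for positive operators gives $g^*=(\hSig+\lambda_nI)^sh_1$ with $\|h_1\|\le C$. If $s>1$, the bound $\|\Sigma^s-\hSig^s\|_F\le s\|\Sigma-\hSig\|_F$ gives $g^*=\hSig^sh+h_2$ with $\|h_2\|^2\le C\ell/n$. Finally,
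\[
\|e^{-tK}g\|_n=\|\hSig^{1/2}e^{-t\hSig}g^*\|,\qquad D(t)=\|\hSig e^{-t\hSig}g^*\|^2 ,
\]
so (iii) follows from $\sup_{x\ge0}x^ke^{-tx}(x+\lambda)^s\le Ct^{-k}(t^{-1}+\lambda)^s$ for $k\in\{1/2,1\}$.
\end{proof}

\end{document}
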